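# UNBIASED ESTIMATION FOR SCALAR SDE'S UNDER YAMADA–WATANABE CONDITIONS: A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the computation of $Eg(X(1))$ when $g$ is Lipschitz and $X$ solves a scalar autonomous stochastic differential equation (SDE) with Lipschitz drift. The diffusion coefficient may vanish anywhere and has modulus of continuity $(h\log^\gamma(1/h))^{1/2}$, where $0\le\gamma\le1$. Work is counted in function evaluations and real arithmetic operations. Even for $\gamma=0$, the worst-case bias of the Euler scheme decays only logarithmically. We prove that for $\gamma<1/2$ every such problem has an unbiased estimator with finite variance and finite expected work. For $\gamma<1$, work $c$ suffices for root mean square error $O(c^{-r})$ for each $r<1-\gamma$. The bounds are uniform when the diffusion coefficient at the initial point is bounded away from zero. As uniform statements over that class, both the exponent $1-\gamma$ and the threshold $1/2$ are sharp. For systems with diagonal noise and $\gamma<1$, we obtain a biased sampler of polynomial cost.

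## 1 INTRODUCTION

Rhee and Glynn (2012) showed that a randomly truncated telescoping sum removes the bias of an SDE discretization; see also McLeish (2011) and Rhee and Glynn (2015). Their estimator has finite variance and finite expected work when the scheme has strong order above 1/2. One of their two test problems is the Cox–Ingersoll–Ross (CIR) process, whose diffusion coefficient has a zero and is only 1/2-Hölder there. In this paper, we ask which equations of this kind admit such an estimator.

Specifically, we wish to compute $\alpha=Eg(X(1))$, where $g$ is Lipschitz and
$$dX(t)=\mu(X(t))\,dt+\sigma(X(t))\,dB(t) \tag{1}$$
is a scalar equation whose coefficients are available only through point evaluations. The drift is Lipschitz, and at small distances $\sigma$ has modulus of continuity
$$\rho(h)=\big(h\log^\gamma(e+1/h)\big)^{1/2}.$$
The uniqueness condition $\int_{0+}\rho^{-2}=\infty$ of Yamada and Watanabe (1971) holds exactly when $\gamma\le1$. The case $\gamma=0$ contains geometric Brownian motion, the CIR process with arbitrary parameters, and the Wright–Fisher diffusion.

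Strong approximation cannot settle the question. For $\gamma=0$, the general $L^1$ bound for the Euler scheme with $n$ steps is $O(1/\log n)$ (Gyöngy and Rásonyi 2011). Polynomial rates are known under additional inverse moment conditions (Mickel and Neuenkirch 2023). However, Hefter and Jentzen (2019) proved that, as the CIR parameters vary, the best strong order obtainable from equidistant Brownian values becomes arbitrarily small. The usual route to a square root rate, whether by debiasing or by multi-level Monte Carlo (Giles 2008), is therefore unavailable.

Other methods need more structure. The exact and unbiased algorithms of Beskos and Roberts (2005), Andersson and Kohatsu-Higa (2017), and Blanchet, Jin and Liu (2026) concern nondegenerate noise. The complexity results of Müller-Gronbach, Ritter and Yaroslavtseva (2015) concern smooth coefficients. Closest to our setting are the Markov chain approximations of Ankirchner, Kruse and Urusov (2021) and Anagnostakis, Lejay and Villemonais (2023). These converge polynomially for very general scalar diffusions, but take integrals of the speed measure as given. For our class, learning those integrals from values of $\sigma$ is the main difficulty. To our knowledge, no polynomial work bound was known for the whole class, even when $\gamma=0$.

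We show that, in the real number model, every convergence exponent below $1-\gamma$ is attainable, and that the estimator can be made unbiased when $\gamma<1/2$. In the 1/2-Hölder case, accuracy $\delta$ thus costs $O(\delta^{-1-\eta})$ for any $\eta>0$, whereas the Euler scheme can need exponentially many steps. Our constants are uniform when $|\sigma(X(0))|$ is bounded below. Over that class, no larger exponent is possible, and for $\gamma\ge1/2$ no unbiased estimator has uniformly bounded variance and expected work.

Section 2 states the results and the algorithm, and Sections 3 and 4 analyze it. Section 5 proves the lower bounds, and Section 6 treats systems.

## 2 THE BASIC IDEA

After translations, $X(0)=0$ and $g(0)=0$. Fix $K\ge1$ and $\gamma\in[0,1]$. Let $\mathcal C$ be the class of problems $(\mu,\sigma,g)$ such that, for all $x,y$:

i) $|\mu(x)-\mu(y)|\le K|x-y|$ and $|g(x)-g(y)|\le|x-y|$;

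ii) $|\sigma(x)-\sigma(y)|\le K\big(\rho(|x-y|)+|x-y|\big)$;

iii) $|\mu(0)|\le K$ and $|\sigma(0)|\le K$.

Let $\mathcal C_0$ be the subclass on which $|\sigma(0)|\ge1/K$. We charge one unit of work for a real arithmetic operation, a comparison, an elementary function, a uniform random variable (rv), or an evaluation of $\mu$, $\sigma$ or $g$. We write RMSE for root mean square error.

**Theorem 1.** Let $\gamma<1$ and $0<r<1-\gamma$.

(a) For each $c\ge1$ there is an estimator with work at most $Cc$ and RMSE at most $C'c^{-r}$ for every problem in $\mathcal C$.

(b) If $\gamma<1/2$, there is for each $c\ge1$ an estimator that is unbiased on all of $\mathcal C$, with expected work at most $Cc$ and RMSE at most $C'c^{-r}$.

The algorithm and $C$ depend only on $K,\gamma,r$. The constant $C'$ does not depend on $c$, is finite for each problem in $\mathcal C$, and is bounded on $\mathcal C_0$.

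With $c=1$, part (b) gives a single unbiased rv of finite variance and finite expected work. Averages of its independent replicates then converge at the square root rate (Glynn and Whitt 1992).

For the converse, put $H(x)=\sum_{1\le i\le x}i^{-\gamma}$. This has order $x^{1-\gamma}$ for $\gamma<1$ and order $\log x$ for $\gamma=1$.

**Theorem 2.** There are absolute constants $K_0,c_0>0$ such that the following hold for $K\ge K_0$, $\gamma\in[0,1]$ and $c\ge2$.

(a) Suppose an estimator evaluates $\sigma$ at most $c$ times on average for each problem in $\mathcal C_0$. Then its RMSE is at least $c_0/H(c)$ for some problem in $\mathcal C_0$.

(b) If $\gamma\ge1/2$, no estimator that is unbiased on $\mathcal C_0$ has both its variance and its expected number of evaluations bounded on $\mathcal C_0$.

(c) If the evaluation points are chosen without reference to the values of $\sigma$, the bound in (a) becomes $c_0/H(\log_2c)$. For large integers $c$, this is also a lower bound on the worst-case bias over $\mathcal C_0$ of the Euler scheme with $c$ steps.

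**Theorem 3.** Let $\gamma<1$. Consider the system
$$dX_i=\mu_i(X)\,dt+\sigma_i(X_i)\,dB_i,\qquad X_i(0)=0,\qquad 1\le i\le d,$$
with independent $B_i$. Suppose that $\mu$ is $K$-Lipschitz for the $\ell^1$ norm, each $\sigma_i$ satisfies ii), and $|\mu_i(0)|,|\sigma_i(0)|\le K$. For $0<\delta<1$, one can generate a random vector whose law is within 1-Wasserstein distance $\delta$ of that of $X(1)$, with work at most $C\delta^{-\beta}$. Here $\beta$ depends only on $\gamma$, and $C$ only on $K,\gamma,d$.

To explain the method, call $dx/\sigma^2(x)$ the *mass*. Near a zero of $\sigma$, the $i$th dyadic scale may carry mass as small as $i^{-\gamma}$. In the absence of drift, a true zero stops the process, while a near-zero of mass $M$ can let it through with probability of order $1/M$. An algorithm must therefore inspect $\sigma$ on exponentially small scales, but cannot afford to do so everywhere.

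We decide where to look by running a discrete Riccati recursion outward from the initial point. Its solution majorizes the diffusion term in the resolvent equation. Where the majorant is small, $\sigma$ can be ignored. Elsewhere, the majorant sets the step size.

Assume $\gamma<1$ and fix an integer $k\ge1$. For a large integer $L$, set
$$n=L^k,\qquad \epsilon=n^{\gamma-1},\qquad a(x)=\tfrac12\big(|\sigma(x)|+e^{-n}\big)^2 .$$
The following steps define a biased estimator $Y_L$.

**Step 0 (noise-free paths).** Apply Euler's method with $n$ steps to $\xi'=\mu(\xi)$, $\xi(0)=0$, on $[0,1]$. If $|\sigma|\le n^{-1/8}$ at every node, return the value of $g$ at the last node.

**Step 1 (mesh).** Start from $x_0=0$ and $z_0=1$. For $0\le j<J=2Ln$, put
$$a_j=a(x_j),\qquad s_j=z_j+\mu^-(x_j),\qquad q_j=z_j+\mu^+(x_j),$$
where $\mu^\pm=\max(\pm\mu,0)$.

- If $s_j\le L^2\epsilon$, the step is *skipped*: set $m_j=0$ and $h_j=1/n$.
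- Otherwise it is *resolved*: set $m_j=1/(n\max(a_j,s_j))$ and $h_j=a_jm_j$.

In either case, let
$$x_{j+1}=x_j+h_j,\qquad z_{j+1}=z_j+(K+1)h_j-\tfrac14q_js_jm_j ,$$
and write $I_j=[x_j,x_{j+1})$. Build the mesh to the left of 0 by applying the same rule to the equation for $-X$. The two meshes cover an interval $D=[x_-,x_+]$.

**Step 2 (random coefficients).** On each resolved step, set $\bar a=a(U_j)$, where the $U_j$ are independent and $U_j$ is uniform on $I_j$. On each skipped step, set $\bar a=1$. On every step, set $\bar\mu=\mu(x_j)$ and $\bar g=g(x_j)$. For $\operatorname{Re}\lambda>0$, let $\bar u_\lambda\in C^1(D)$ solve
$$\lambda\bar u-\bar a\bar u''-\bar\mu\bar u'=\bar g,\qquad \bar u'(x_\pm)=0 .$$
On each step, $\bar u_\lambda$ is a constant plus two exponentials. Matching values and derivatives gives $\bar u_\lambda(0)$ exactly in $O(J)$ operations.

**Step 3 (inversion).** Fix an even $C^\infty$ cutoff $\chi$, built from elementary functions, that equals 1 near 0 and vanishes outside $[-1,1]$. With $\omega_l=2\pi l/L$ and $\lambda_l=K+1+i\omega_l$, return
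$$Y_L=\operatorname{Re}\ \frac1L\sum_{l\in\mathbb Z}\chi(\omega_l/L)\,e^{\lambda_l}\,\bar u_{\lambda_l}(0). \tag{2}$$

The sum has $O(L^2)$ terms, so the total work is $O(L^{k+3})$.

Several ingredients are classical: piecewise constant coefficient approximation (Pruess 1973), one random point per stratum (Haber 1966), and Fourier series inversion (Abate and Whitt 1992). The new elements are the mesh and its analysis, which needs no lower bound on $|\sigma|$.

## 3 APPROXIMATING THE RESOLVENT

Throughout this section, $\gamma<1$ and $L\ge L_0(K,\gamma,k)$. Constants $C$ depend only on $K,\gamma,k$. We write $A\lesssim A'$ if $A\le CL^bA'$ for an *absolute* constant $b$. For use in Section 6, we weaken iii) to
$$|\mu(0)|,\ |\sigma(0)|\le L^{1/2}.$$
We may assume $\sigma\ge0$, since replacing $\sigma$ by $|\sigma|$ does not change the law of $X$. We give the arguments for the right half of the mesh; the left half is symmetric. Sums over steps include both halves unless their range is indicated.

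### 3.1 The mesh

We have $D\subset[-2L,2L]$, and on $D$ we have $|\mu|\le CL$ and $a\le CL^2$. On a resolved step,
$$s_jm_j\le 1/n,\qquad m_j\le L^{-2}n^{-\gamma}. \tag{3}$$
By induction, $0<z_j\le CL$, because $q_js_jm_j=z_j(z_j+|\mu(x_j)|)m_j\le z_j$.

Interpolate the $z_j$ linearly, and put $s=z+\mu^-$ and $q=z+\mu^+=s+\mu$. On $I_j$ we have $z(x)\ge\frac34z_j+(K+1)(x-x_j)$. Hence
$$\tfrac34s_j\le s\le s_j+(2K+1)h_j,\qquad \tfrac34q_j\le q\le q_j+(2K+1)h_j . \tag{4}$$
In particular, $s\le2s_j$ on resolved steps and $s\le2L^2\epsilon$ on skipped steps.

Every step has $e^{-3n}\le h_j\le1/n$, so $\rho(h_j)^2\le Cn^\gamma h_j$. By ii) and (3), on a resolved step,
$$|a/a_j-1|\le\kappa_j:=C(n^\gamma m_j)^{1/2}\le\tfrac12,\qquad \kappa_j^2s_j\le C\epsilon. \tag{5}$$
Finally, each step has $h_j=1/n$ or $s_jm_j=1/n$. Therefore
$$x_+\ge L\qquad\text{or}\qquad\sum_{j=0}^{J-1}s_jm_j\ge L. \tag{6}$$

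### 3.2 Restriction to $D$

We first record the Yamada–Watanabe estimate in the form we need.

**Lemma 1.** Let $X$ and $X'$ be continuous semimartingales with deterministic initial values and martingale parts $\int\sigma(X)dB$ and $\int\tilde\sigma(X')dB$, where $|\tilde\sigma-\sigma|\le e^{-n}$. Let $\Delta(t)$ be the total variation on $[0,t]$ of the difference of their finite variation parts. Then
$$E|X(t)-X'(t)|\le|X(0)-X'(0)|+E\Delta(t)+C(1+t)\epsilon .$$
If $\tilde\sigma=\sigma$, the last term may be dropped.

*Proof.* Let $S=\int_{e^{-n}}^{1/n}\rho^{-2}$, so that $S\ge1/(C\epsilon)$. Define $\phi$ by $\phi(0)=\phi'(0)=0$ and
$$\phi''(y)=\frac{I(e^{-n}\le|y|\le1/n)}{S\rho(|y|)^2}.$$
Then $|\phi'|\le1$ and $|y|-1/n\le\phi(y)\le|y|$. Moreover, $\phi''(X-X')(\sigma(X)-\tilde\sigma(X'))^2\le C/S$. Apply the Itô–Tanaka formula to $\phi(X-X')$, localize, and take expectations. If $\tilde\sigma=\sigma$, let $n\to\infty$. ∎

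Let $X^\circ$ be the diffusion with generator $\mathcal A=a\,d^2/dx^2+\mu\,d/dx$, started at 0 and reflected at $x_\pm$. Let $R_\pm$ be its nondecreasing boundary terms. We drive $X$ and $X^\circ$ by the same Brownian motion.

**Lemma 2.** $E|X(t)-X^\circ(t)|\le C\epsilon$ for $t\le2$.

*Proof.* By Lemma 1 and Gronwall's inequality, it suffices to prove $ER_\pm(2)\le C\epsilon$. Suppose that $V\ge0$ has a Lipschitz derivative, that $V'(x_-)\le0\le V'(x_+)$, and that $\mathcal AV\le CV$. Itô's formula for $e^{-Ct}V(X^\circ(t))$ then gives
$$V'(x_+)\,ER_+(2)\le CV(0).$$
If $x_+\ge L$, take $V=(L+x^2)^{k+1}$. This yields $ER_+(2)\le CL^{-k}\le C\epsilon$.

Otherwise the second alternative in (6) holds. Define $W$ on $[0,x_+]$ by $W(0)=1$, with $W'/W=s_j/(4a_j)$ on resolved steps and $W'=0$ on skipped steps. Put $V(x)=L+\int_0^x(W-1)$, and use the mirror construction for $x<0$. By (4) and (5),
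$$\mathcal AV\le (s+\mu)W-\mu\le qW+CL .$$
On a resolved step, (3) and (4) give
$$(qW)'\le\Big(2K+1+\frac{(q-q_j)s_j}{4a_j}\Big)W\le CW,$$
and $(qW)'\le CW$ holds on skipped steps too. Thus $qW\le q(0)+C\int_0^xW\le CV$, so $\mathcal AV\le CV$. Since $V'(x_+)\ge e^{L/4}-1$, the claim follows. ∎

### 3.3 Bounds on the resolvent

Call a piecewise continuous function $\hat a$ on $D$ *admissible* if it is bounded away from zero, is at most $CL^2$, and satisfies $|\hat a/a_j-1|\le\kappa_j$ on each resolved step. Both $a$ and $\bar a$ are admissible. Fix $\lambda$ with
$$\operatorname{Re}\lambda\ge K+1,\qquad|\lambda|\le2L. \tag{7}$$

We use the following standard facts about
$$\lambda u-\hat au''-\mu u'=\psi,\qquad u'(x_\pm)=0 .$$
For bounded measurable $\psi$, there is a unique solution with Lipschitz derivative. It is the resolvent of the corresponding reflected diffusion, so
$$\sup|u|\le\sup|\psi|. \tag{8}$$
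This remains true with $\bar\mu$ in place of $\mu$. Also, $u(0)=\int_Dp\psi/\hat a$ for a continuous Green function $p$, and $\int_D|p|/\hat a\le1$ by (8). The product formula for the Green function gives
$$p'=\mu p/\hat a+F,\qquad F(x)=\lambda\int_{x_-}^xp/\hat a-I(x>0). \tag{9}$$
In particular, $|F|\lesssim1$.

Now take $\psi=g$, and write
$$\Phi(\hat a)=u(0),\qquad w=u',\qquad v=\hat au''=\lambda u-g-\mu w,\qquad \pi_j=m_j\sup_{I_j}|p| .$$

**Lemma 3.** For every admissible $\hat a$:

(a) $|w|\le1$ and $|v|\lesssim s$;

(b) $\sup|p|\lesssim1$ and $\sum_j\pi_j\lesssim1$;

(c) $|(pv)'|\lesssim s+|p|$ almost everywhere.

*Proof.* The function $v$ is Lipschitz, and almost everywhere
$$w'=v/\hat a,\qquad v'=G-\mu v/\hat a,\qquad G:=(\lambda-\mu')w-g'. \tag{10}$$

(a) Suppose $|w|$ has a maximum greater than 1. It is attained at an interior point $x^*$. After multiplying $u$ and $g$ by a complex number of modulus one, we may assume $w(x^*)>1$. Then $\operatorname{Re}w$ is maximal at $x^*$, so $\operatorname{Re}v(x^*)=0$. By (7) and (10), $\operatorname{Re}v'>0$ almost everywhere near $x^*$. Hence $\operatorname{Re}w$ increases to the right of $x^*$, a contradiction.

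So $|w|\le1$ and $|G|\lesssim1$. By (8), $|v(0)|\lesssim1$ as well. Next, we claim that
$$s'\ge1-qs/\hat a. \tag{11}$$
On skipped steps, $s'\ge1$. On resolved steps, $s'\ge1-q_js_j/(4a_j)$, while (4) and admissibility give $qs/\hat a\ge\frac38q_js_j/a_j$. This proves (11).

Let $A=1+\operatorname{ess\,sup}|G|+|v(0)|$. For a complex $\zeta$ with $|\zeta|=1$, set
$$\Theta=\operatorname{Re}(\zeta v)-s\big(A+\operatorname{Re}(\zeta w)\big).$$
Since $s(0)\ge1$, we have $\Theta(0)\le0$. By (10), (11) and $q=s+\mu$,
$$\Theta'\le|G|-(A-1)-(q/\hat a)\Theta\le-(q/\hat a)\Theta .$$
Therefore $\Theta\le0$ for every $\zeta$, and $|v|\le(A+1)s$.

(b) By (9), the total variation of $p$ is $\lesssim1$. Either alternative in (6) gives $\int_D1/\hat a\ge1/(CL)$, so $\inf|p|\lesssim1$. Hence $\sup|p|\lesssim1$. Moreover,
$$\pi_j\le2\int_{I_j}|p|/\hat a+\int_{I_j}|p'|,$$
and we sum over $j$.

(c) By (9) and (10), the drift terms cancel and $(pv)'=Fv+Gp$. ∎

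**Lemma 4.** Let $\hat a$ and $\tilde a$ be admissible and differ only on one resolved step $I_j$. Let $p,v,\pi_j$ refer to $\hat a$. Then
$$\Phi(\tilde a)-\Phi(\hat a)=p(x_j)v(x_j)\int_{I_j}\Big(\frac1{\hat a}-\frac1{\tilde a}\Big)+\mathcal E_j,\qquad|\mathcal E_j|\lesssim\epsilon\Big(\pi_j+\frac1n\Big).$$
The squared modulus of the first term on the right is $\lesssim\epsilon^2\pi_j$.

*Proof.* Put $\theta=1/\hat a-1/\tilde a$. This vanishes off $I_j$, and $|\theta|\le C\kappa_j/a_j$. Subtracting the two equations gives
$$\Phi(\tilde a)-\Phi(\hat a)=\int p\tilde v\theta .$$

Let $y=\tilde w-w$ and $e=\tilde v-v$. Then
$$e'=\lambda y-(\mu y)',\qquad y'=e/\tilde a-v\theta,\qquad y(x_\pm)=0 .$$
Multiply the first equation by the complex conjugate $y^*$ and integrate by parts. This gives
$$-\operatorname{Re}\int e\,(y')^*=\int\big(\operatorname{Re}\lambda-\tfrac12\mu'\big)|y|^2\ge0 .$$
Thus $\int|e|^2/\tilde a\le\int|ev\theta|$. By Cauchy–Schwarz and Lemma 3(a),
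$$\int|e|^2/\tilde a\le\int|v|^2\theta^2\tilde a\lesssim s_j^2\kappa_j^2m_j .$$
A second use of Cauchy–Schwarz, followed by (5), yields
$$\int|pe\theta|\lesssim\pi_j\kappa_j^2s_j\lesssim\epsilon\pi_j .$$
We may therefore replace $\tilde v$ by $v$. By Lemma 3(c) and (3), replacing $pv$ by its value at $x_j$ then produces an error
$$\lesssim h_j(s_jm_j+\pi_j)\le\epsilon(1/n+\pi_j).$$
Finally, the squared modulus of the first term is
$$\lesssim\sup_{I_j}|p|^2\,(s_jm_j)^2\kappa_j^2\lesssim n^{\gamma-2}\pi_j\le\epsilon^2\pi_j. \qquad ∎$$

**Proposition 5.** Under (7),
$$\Big\|\,\bar u_\lambda(0)-\int_0^\infty e^{-\lambda t}Eg(X^\circ(t))\,dt\,\Big\|_{L^2}\lesssim\epsilon .$$

*Proof.* The integral equals $\Phi(a)$. We bound four sources of error.

*Skipped steps.* Let $a^\dagger$ equal $a$ on resolved steps and 1 on skipped steps, and let $a_*=\min(a,a^\dagger)$. For $\hat a\in\{a,a^\dagger\}$, the corresponding solution satisfies
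$$\lambda u-a_*u''-\mu u'=g+(1-a_*/\hat a)v .$$
The last term vanishes on resolved steps, and is $\lesssim\epsilon$ on skipped steps by Lemma 3(a). By (8), $|\Phi(\hat a)-\Phi(a_*)|\lesssim\epsilon$. Hence $|\Phi(a)-\Phi(a^\dagger)|\lesssim\epsilon$.

*Variance.* Let $\bar a^{(j)}$ be $\bar a$ with $U_j$ replaced by an independent copy $U_j'$. The Efron–Stein inequality (Steele 1986) states that
$$E|\Phi(\bar a)-E\Phi(\bar a)|^2\le\tfrac12\sum_jE|\Phi(\bar a^{(j)})-\Phi(\bar a)|^2 .$$
Apply Lemma 4 with $\hat a=\bar a$. Since $\sum_j(\pi_j+1/n)\lesssim1$ for every realization, the right side is $\lesssim\epsilon^2$.

*Bias.* For $t\in[0,1]$, form $a_t$ from $a^\dagger$ by replacing it on each resolved step, independently with probability $t$, by the constant $a(U_j)$. Then
$$\frac{d}{dt}E\Phi(a_t)=\sum_jE\big[\Phi(a_t^{j,1})-\Phi(a_t^{j,0})\big].$$
Here $a_t^{j,1}$ and $a_t^{j,0}$ agree with $a_t$ off $I_j$. On $I_j$ they equal $a(U_j')$ and $a$, respectively. Expand both terms about $a_t$ by Lemma 4. The difference of the leading terms is
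$$p(x_j)v(x_j)\Big(\int_{I_j}\frac1a-\frac{h_j}{a(U_j')}\Big).$$
This has mean zero because $U_j'$ is independent of $a_t$. The remainders sum to $\lesssim\epsilon$. Integrating over $t$ gives $|E\Phi(\bar a)-\Phi(a^\dagger)|\lesssim\epsilon$.

*Drift and payoff.* Replacing $\mu,g$ by $\bar\mu,\bar g$ creates the residual $\bar g-g+(\bar\mu-\mu)w$. By Lemma 3(a) and (8), $|\bar u_\lambda(0)-\Phi(\bar a)|\le(K+1)/n$. ∎

## 4 FROM TRANSFORMS TO UNBIASED ESTIMATORS

We return to condition iii). Let $f(t)=Eg(X(t))$, and let $\xi$ be the exact solution of the ordinary differential equation in Step 0. Once the process has met some noise, $f$ is very close to a smooth function. This is why few frequencies are needed in (2).

**Lemma 6.** Suppose $\sigma(\xi(t_1))\ne0$ for some $t_1\in[0,1)$, and let $t_2=(1-t_1)/2$. For all small $\vartheta>0$, we can write $f=f_1+f_2$ on $[1-t_2,1+t_2]$ with
$$|f_1^{(M)}|\le C_M'\vartheta^{-4M}\quad(M\ge0),\qquad|f_2|\le C'e^{-1/(C'\vartheta)} .$$
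On $\mathcal C_0$ we may take $t_1=0$, and the constants and the range of $\vartheta$ are then uniform.

*Proof.* We use two classical facts about a uniformly parabolic equation with Hölder coefficients on a rectangle (Friedman 1964, Chapter 3).

- Continuous data on the parabolic boundary determine a classical solution.
- On a smaller rectangle away from that boundary, the time derivative of a solution is bounded by a constant times the supremum of the solution. The constant depends only on the rectangles, the ellipticity, and the Hölder norms.

For time-independent coefficients, applying the second fact repeatedly to difference quotients bounds all time derivatives.

Let $P(t,y)=E[g(X(t))\mid X(0)=y]$. This function is continuous, by Lemma 1. By the first fact, Itô's formula and the strong Markov property, it solves the backward equation classically wherever $\sigma\ne0$.

Let $y$ lie in a fixed bounded set, with $\sigma(y)^2\ge\vartheta$. Condition ii) implies $|\sigma(x)-\sigma(x')|\le C|x-x'|^{1/4}$ for $|x-x'|\le1$. Rescale space around $y$ by $\ell=c_1\vartheta^2$, with $c_1$ small, and rescale time by $\ell^2/\sigma(y)^2$. The rescaled equation is uniformly parabolic with uniformly 1/4-Hölder coefficients. The time unit lies between $\vartheta^4/C$ and $\vartheta^3$. Hence
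$$|\partial_t^MP(t,y)|\le C_M'\vartheta^{-4M},\qquad t_2\le t\le2. \tag{12}$$

Let $\tau=\inf\{t:\sigma(X(t))^2\ge\vartheta\}$. The martingale $\int_0^{t\wedge\tau}\sigma(X)dB$ has quadratic variation at most $\vartheta$ on $[0,1]$. It therefore stays in $[-c_2,c_2]$ there, except with probability at most $2e^{-c_2^2/(2\vartheta)}$. When it does, $|X-\xi|\le c_2e^K$ up to time $\tau\wedge1$.

Choose $c_2$ so that $|\sigma|\ge|\sigma(\xi(t_1))|/2$ within distance $c_2e^K$ of $\xi(t_1)$. For small $\vartheta$, the event
$$\Omega_0=\{\tau\le t_1,\ |X(\tau)|\le C'\}$$
then has probability at least $1-2e^{-c_2^2/(2\vartheta)}$. Set $f_1(t)=E[P(t-\tau,X(\tau));\Omega_0]$. The bound on $f_1$ follows from (12). By the strong Markov property, $f_2(t)=E[g(X(t));\Omega_0^c]$, which we bound by Cauchy–Schwarz. ∎

*Proof of Theorem 1.* Set $Y_L=0$ for $L<L_0$. We claim that
$$\|Y_L-\alpha\|_{L^2}\le C'L^b\epsilon \tag{13}$$
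with $b$ absolute. Each $Y_L$ is bounded, uniformly over $\mathcal C$, so it suffices to consider large $L$.

Suppose first that $\sigma(\xi(t))=0$ for all $t<1$. By pathwise uniqueness, $X=\xi$ on $[0,1]$. The nodes in Step 0 are within $C/n$ of $\xi$, so $|\sigma|\le Cn^{-1/4}$ at each of them. For large $L$, Step 0 therefore returns a value with error at most $C/n$.

Otherwise Lemma 6 applies, and for large $L$ the algorithm passes to Step 1. On $\mathcal C_0$ it does so whenever $n^{1/8}>K$. Let $f^\circ(t)=Eg(X^\circ(t))$ and
$$\varphi_L(t)=\frac1{2\pi}\int\chi(\omega/L)e^{i\omega t}\,d\omega=L\varphi_1(Lt).$$
The function $\varphi_1$ is rapidly decreasing and has integral one, and all its higher moments vanish.

The weights in (2) have total modulus $O(L)$. By Proposition 5 and Poisson summation, $Y_L$ is within $L^2$ distance $\lesssim\epsilon$ of
$$\int_0^\infty f^\circ(t)\,e^{(K+1)(1-t)}\sum_{l\in\mathbb Z}\varphi_L(1-t+lL)\,dt .$$
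Since $|f^\circ|\le2L$, keeping only $l=0$ and $|t-1|\le t_2$ changes this by $O(L^{-M})$ for every $M$. By Lemma 2, we may then replace $f^\circ$ by $f$ at a cost of $C\epsilon$.

Apply Lemma 6 with $\vartheta=L^{-1/8}$, and expand $f_1(t)e^{(K+1)(1-t)}$ about $t=1$ with a Taylor remainder of order $M$. The remaining integral is $f(1)+O(L^{-M/2})$. Taking $M=2k$ proves (13).

Now choose $k$ so that $k(1-\gamma)-b\ge r(k+3)$. Let $A_c=Y_L$ with $L=\lceil c^{1/(k+3)}\rceil$. Its work is at most $Cc$, and its RMSE is at most $C'c^{-r}$. This proves (a).

For (b), we may assume $1/2<r<1-\gamma$. We use the single-term randomization of Rhee and Glynn (2015). Let $N\ge0$ be independent of everything else, with $P(N=i)=\nu_i$ proportional to $2^{-(r+1/2)i}$. Put
$$Z=A_c+\frac{A_{2^{N+1}c}-A_{2^Nc}}{\nu_N}.$$
By (a), the series for $EZ$ converges absolutely and telescopes to $\alpha$. The second moment of the correction is at most a constant times $c^{-2r}\sum_i2^{(1/2-r)i}$. The expected work is at most $Cc\sum_i2^{(1/2-r)i}$. Both series converge. ∎

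## 5 THE THRESHOLD IS SHARP

We prove Theorem 2 by hiding a zero of $\sigma$ in a Cantor set. Throughout, $\mu=0$ and $g(x)=(x-3)^+$, and all constants are absolute.

**The coefficients.** Let $E_0=[1,2]$. Given $E_i$, let $E_{i+1}$ be its second or fourth fifth, according to a fair coin. Let $y$ be the point common to all the $E_i$.

Let $O_i$ be the open neighborhood of $E_i$ of radius $d_i=5^{-i}/3$. Then $O_{i+1}\subset E_i$, and the two candidates for $O_{i+1}$ are disjoint. For $M\in\{1,2,\dots,\infty\}$, define
$$S_M(x)=\sum_{0\le i<M}(i+1)^\gamma\min\big(\operatorname{dist}(x,E_i),d_i\big)+\sum_{i\ge M}(i+1)^\gamma d_i ,\qquad \sigma_M=(AS_M)^{1/2}.$$
The constant $A$ is chosen below. The functions $\sigma_M$ and $\sigma_\infty$ agree outside $O_M$.

Suppose $5^{-j-1}<|x-x'|\le5^{-j}$. The terms with $i\le j$ have slopes at most $(j+1)^\gamma$, supported on the disjoint sets $O_i\setminus E_i$. The other terms sum to at most $C(j+1)^\gamma5^{-j}$. Therefore
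$$|S_M(x)-S_M(x')|\le C\rho(|x-x'|)^2 .$$
Also, $S_M\le1$ and $S_M(0)\ge1/3$. So all these problems belong to $\mathcal C_0$ once $K_0$ is large in terms of $A$.

**The expectations.** Write $\alpha_M$ for the expectation under $\sigma_M$. Since $\sigma_\infty(y)=0$, pathwise uniqueness makes $y$ absorbing, and $\alpha_\infty=0$. We claim that, for finite $M$ and every outcome of the coins,
$$\alpha_M\ge\frac1{CH(M)}. \tag{14}$$
Considering the sets $O_i\setminus O_{i+1}$ separately gives
$$\int_0^4\frac{dx}{S_M(x)}\le CH(M),\qquad S_M(x)\ge\frac{|x-y|}{20}\quad(0\le x\le4). \tag{15}$$

Represent $X$ as a time-changed Brownian motion. Its hitting time of 4 is
$$\tau=A^{-1}\int\frac{\ell(x)}{S_M(x)}\,dx,$$
where $\ell$ is the occupation density of a Brownian motion run from 0 until it hits 4. By the Ray–Knight theorem (Rogers and Williams 2000, Section VI.52), $(\ell(4-t):0\le t\le4)$ is the squared norm of a planar Brownian motion started at the origin. For $t>4$, it continues as a squared Bessel process of dimension zero.

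The event $\Omega_1=\{\ell(y)\le1/H(M)\}$ thus has probability at least $1/(CH(M))$, and
$$E[\ell(x)\mid\Omega_1]\le1/H(M)+2|x-y|\qquad(0\le x\le4).$$
By (15), the conditional mean of $\int_0^4\ell/S_M$ is at most $C$. By scaling, $\int_{-\infty}^0\ell$ equals $\ell(0)^2$ times a finite rv of fixed law, independent of $\ell$ on $[0,4]$. Also, $S_M\ge1/3$ on the negative axis.

The conditional laws of $A\tau$ given $\Omega_1$ are therefore uniformly tight, and they do not depend on $A$. Choose $A$ so that $P(\tau\le1\mid\Omega_1)\ge1/2$. Since $X$ is a martingale and $g$ is convex and nonnegative, $\alpha_M\ge P(\tau\le1)$. This proves (14).

**The information.** Run a given algorithm on the random coefficient $\sigma_\infty$. Let $T$ be its number of evaluations. Let $\Lambda$ be the largest $i$ for which it has evaluated in $O_i$, with $\Lambda=-1$ if there is none.

At any stage, the history and the current value of $\Lambda$ are determined by the algorithm's own randomness and $E_0,\dots,E_{\Lambda+1}$. Given these, the later coins remain fair and independent. The next evaluation therefore raises $\Lambda$ by at least $1+j$ with conditional probability at most $2^{-j}$. It follows that the final value satisfies
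$$E(\Lambda+1)\le2ET. \tag{16}$$
Let $Z_M$ and $Z_\infty$ be the outputs for $\sigma_M$ and $\sigma_\infty$, computed with the same randomness. They coincide on $\{\Lambda<M\}$.

*Proof of Theorem 2.* (a) Take $M=\lceil4c\rceil$. By (16), $P(\Lambda<M)\ge1/2$. By (14),
$$E|Z_M-\alpha_M|+E|Z_\infty|\ge\frac1{2CH(M)}.$$
Since $H(M)\le CH(c)$, some outcome of the coins gives a problem with the stated error.

(b) Suppose that such an estimator exists. Its second moments are bounded on $\mathcal C_0$. By unbiasedness and Cauchy–Schwarz,
$$\frac1{CH(M)}\le E\big[(Z_M-Z_\infty)I(\Lambda\ge M)\big]\le C'P(\Lambda\ge M)^{1/2},$$
with $C'$ independent of $M$. For $\gamma\ge1/2$ we have $H(M)\le2M^{1/2}$. Hence $\sum_MP(\Lambda\ge M)=\infty$, which contradicts (16).

(c) If the points do not depend on $\sigma$, then $P(\Lambda\ge M)\le c2^{-M}$. Repeat the proof of (a) with $M=\lceil\log_2(2c)\rceil$.

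For the Euler scheme, a step taken from outside $O_M$ is normal with variance at least $5^{-M}/(Cc)$. It lands in $O_M$ with probability at most $Cc^{1/2}5^{-M/2}$. Take $M=\lceil7\log_5c\rceil$. The schemes for $\sigma_M$ and $\sigma_\infty$ then agree except with probability $O(c^{-2})$. Their payoffs have bounded second moments, so their means differ by $O(1/c)$. Comparison with (14) completes the proof. ∎

## 6 SYSTEMS WITH DIAGONAL NOISE

Proposition 5 is uniform even when the initial point is degenerate, so it can be iterated.

*Proof of Theorem 3.* Let $m$ be a large integer, and put $R=m^{1/4}$ and $L=m^8$. Constants may now depend on $d$. We write $W_1$ for the Wasserstein distance associated with the $\ell^1$ norm.

Compose the coefficients with the projection onto $[-R,R]^d$. This preserves the continuity conditions and bounds the coefficients by $CR\le L^{1/2}$. The original and truncated solutions agree until they leave the cube, and their suprema have bounded second moments. Truncation therefore changes the law at time 1 by at most $C/R$ in $W_1$.

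Apply Lemma 1 to each coordinate of the truncated system. It shows that the time-$t$ transition kernel expands $W_1$ by at most $e^{Kt}$. It also shows that freezing the drift for time $1/m$ causes an error of at most $CRm^{-3/2}$. With the drift frozen, the coordinates are independent scalar diffusions whose transition kernels do not expand $W_1$.

Consider one such coordinate, translated to start at 0, and apply Steps 1 and 2 with $\lambda=L$. The map $g\mapsto L\bar u_L(0)$ is integration against a probability distribution on the mesh points. Its weights can be computed in $O(J^2)$ operations. Draw a point from this distribution.

The mesh does not depend on $g$. Proposition 5, Lemma 2 and Kantorovich duality therefore show that the law of this point is within $W_1$ distance $\lesssim\epsilon$ of the law of the coordinate at an independent exponential time of rate $L$. Times beyond 2 contribute an exponentially small amount. Choose $k$, depending only on $\gamma$, so that this error is at most $CL^{-2}$.

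Repeat the draw $L/m$ times, each time starting from the preceding point. The sum of the exponential times has mean $1/m$ and variance at most $1/L$. We have thus sampled the frozen transition over time $1/m$ with error at most
$$C/L+CRL^{-1/4}\le CRm^{-2}.$$

After $m$ such transitions, the total error is at most
$$C\big(R^{-1}+Rm^{-1/2}+Rm^{-1}\big)\le Cm^{-1/4}.$$
The work is $O(LJ^2)=O(m^{8(2k+3)})$. Taking $m$ of order $\delta^{-4}$ completes the proof. ∎

These results concern complexity in the real number model. The mesh can contain exponentially short steps, and we make no claim about bit complexity or floating point stability. Some such fine resolution is unavoidable, since $\sigma_M$ and $\sigma_\infty$ differ only on an interval of length less than $2\cdot5^{-M}$. Our unbiased estimators are limited to final values of scalar autonomous equations. Whether the threshold $\gamma=1/2$ persists for systems remains open.
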